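# Between the Sigmoid and the Sine: A Comparison of Splines with Infinitely Many Knots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare gate functions that are stronger than splines. As in the work of DasGupta and Schnitger, a simulation of a circuit of size $s$ may increase depth by a constant factor and size polynomially, and must have error $2^{-s}$. For a set $A$ of natural numbers, the distance $\delta_A(x)$ from $x$ to $A$ is a linear spline with possibly infinitely many knots. Together with the standard sigmoid, $\delta_{\{0\}}$ has the power of splines and $\delta_{\mathbb N}$ has the power of the sine.

We determine when $\delta_B$ and the sigmoid simulate $\delta_A$, for all sets $A,B$ recognized by finite automata in any bases. Apart from a Boolean reduction, the exact condition is geometric: each of finitely many fractal sets attached to $A$ must have an affine copy inside one of those attached to $B$. If it fails, exponential size is required. We deduce an analogue of Cobham's theorem for gate functions and exhibit infinitely many pairwise incomparable classes strictly between the sigmoid and the sine.

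## 1 Introduction

We study which gate functions can replace one another in feedforward networks of small depth. The model is that of DasGupta and Schnitger, cited below as [DS].

**Definition 1.1** **(a)** *Let $\Gamma$ be a class of real functions. A $\Gamma$-circuit is an acyclic network whose sources hold the inputs. Each inner vertex applies a gate function from $\Gamma$ to a rational affine combination of its predecessors, and the unique sink outputs such a combination. The size is the number of vertices, sources included. The depth is the length of a longest path.*

**(b)** *A circuit has Lipschitz-bound $L$ if all gate outputs, and the numerators and denominators of all coefficients, are at most $L$ in absolute value, and every gate is $L$-Lipschitz within distance 1 of each input it receives.*

**(c)** *We write $\Gamma_1\le\Gamma_2$ if every $\Gamma_1$-circuit of depth $d$, size at most $s$ and Lipschitz-bound $2^s$ over $[-1,1]^n$ is approximated with error $2^{-s}$ by a $\Gamma_2$-circuit of depth $O(d)$, size $\mathrm{poly}(s)$ and Lipschitz-bound $2^{\mathrm{poly}(s)}$. Simulation in both directions is denoted by $\equiv$.*

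**(d)** *A 1-spline is a continuous function with two polynomial pieces. In these relations, "splines" refers to circuits whose gates are 1-splines of degree at most the size bound.*

It is shown in [DS] that the sigmoid $\sigma(x)=1/(1+e^{-x})$, the exponential, the logarithm, and non-polynomial roots and rational functions are equivalent to splines. The sine is not: a count of oscillations shows that spline circuits of depth $d$ need size $M^{\Omega(1/d)}$ for $\sin(Mx)$.

Later comparisons mostly concern gates that splines simulate (Telgarsky, 2017; Zhang *et al.*, 2024; Tang and Townsend, 2026), or the additional power of periodic gates (Yarotsky and Zhevnerchuk, 2020; Yarotsky, 2021; Shen *et al.*, 2022). Cantor sets have been studied as targets for ReLU networks (Malach and Shalev-Shwartz, 2019; Dym *et al.*, 2020). We know of no comparison of gates lying strictly between splines and the sine.

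The splines of [DS] have finitely many knots, whereas the sine, as we shall see, amounts to a spline with a knot at every integer. This suggests our question.

> How does the power of a spline with infinitely many knots depend on the position of its knots?

We answer it for knots described by a finite automaton.

**Definition 1.2** *For non-empty $A\subseteq\mathbb N$ let $\delta_A(x)=\min_{a\in A}|x-a|$. We set*
$$\Gamma(B_1,\dots,B_r)=\{\sigma,\delta_{B_1},\dots,\delta_{B_r}\}.$$

For a word $w$ of digits in base $b$, let $[w]$ be the integer and $0.w$ the fraction that it represents.

**Definition 1.3** **(a)** *A non-empty set $A\subseteq\mathbb N$ is $b$-automatic if $\{w:[w]\in A\}$ is a regular language. We always use its minimal deterministic automaton. A state is live if an accepting state can be reached from it. "Component" means strongly connected component.*

**(b)** *For a state $q$, let $K_q$ be the compact set of all $0.w$, where $w$ is an infinite word whose run from $q$ stays in the component of $q$. The infinite sets $K_q$ with $q$ live are the shapes of $A$.*

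**(c)** *$K$ embeds into $K'$ if $\varphi(K)\subseteq K'$ for some non-constant affine map $\varphi$.*

For example, the set $S_b$ of sums of distinct powers of $b$ has the single shape
$$C_b=\Big\{\sum_{i\ge1}e_ib^{-i}:e_i\in\{0,1\}\Big\}.$$
Here $S_2=\mathbb N$ and $C_2=[0,1]$, while $2C_3$ is the middle-third Cantor set.

Let $TC^0(B_1,\dots,B_r)$ denote non-uniform threshold circuits of constant depth and polynomial size, with additional gates that test whether a binary number belongs to $B_i$. Our main result is the following.

**Theorem 1.1** *Let $A,B_1,\dots,B_r$ ($r\ge0$) be automatic sets, in possibly different bases.*

**(a)** *$\Gamma(A)\le\Gamma(B_1,\dots,B_r)$ if and only if*

- **(G)** *every shape of $A$ embeds into a shape of some $B_i$, and*
- **(T)** *$A\in TC^0(B_1,\dots,B_r)$.*

**(b)** *Assume that (G) fails. If a $\Gamma(B_1,\dots,B_r)$-circuit of depth $d$, size at most $s$ and Lipschitz-bound $2^s$ approximates $\delta_A$ over $[0,M]$ with error $1/8$, then $s\ge M^{\Omega(1/d)}$.*

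Every regular language lies in $ACC^0\subseteq TC^0$ or is $NC^1$-complete (Barrington *et al.*, 1992). So (T) separates at most two kinds of automatic sets, and all further distinctions are geometric.

**Corollary 1.1** *Let $A$ be $b$-automatic and let $B$ be $c$-automatic.*

**(a)** *$\Gamma(A)\equiv$ splines if and only if $|A\cap[0,n]|\le(\log n)^{O(1)}$.*

**(b)** *$\{\sin\}\le\Gamma(B)$ if and only if $B$ has positive upper density. Moreover, $\Gamma(A)\le\{\sin\}$ if and only if $A\in TC^0$.*

**(c)** *If $\log b/\log c$ is irrational and $\Gamma(A)\le\Gamma(B)$, then $\Gamma(A)\equiv$ splines or $\{\sin\}\le\Gamma(B)$.*

**(d)** *$\Gamma(S_b)\le\Gamma(S_c)$ if and only if $c=2$ or $b$ is a power of $c$.*

Part (c) parallels the theorem of Cobham (1969) that only eventually periodic sets are automatic in two independent bases. The classes $\Gamma(S_b)$ with $b\ge3$ lie strictly between splines and the sine, and those with $b$ prime are pairwise incomparable. Since $\Gamma(S_{3^k})\le\Gamma(S_{3^l})$ exactly when $l$ divides $k$, every finite partial order occurs among them.

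Counting oscillations cannot give these separations. The gate $\delta_{S_5}$ oscillates far less often than $\delta_{S_3}$, and yet $\Gamma(S_3)$ does not simulate it. Instead we fix the digits of the real input at random, $O(\log s)$ digits per layer, until the circuit becomes a polynomial. This is an analog version of the random restrictions of Furst *et al.* (1984).

The closest geometric result is due to Feng *et al.* (2014): under mild conditions, a $C^1$-embedding between self-similar sets yields an affine one. Theorem 1.1 shows a similar rigidity for circuits, and Proposition 2.2 uses the magnification argument customary in that area.

Section 2 collects properties of shapes. Section 3.1 proves the lower bound and section 3.2 constructs the simulation. Corollary 1.1 is derived in section 4, and section 5 lists open problems.

## 2 Shapes of automatic sets

Implied constants may depend on the automatic sets involved. A family of circuits is *efficient* if it has constant depth, size $\mathrm{poly}(s)$ and Lipschitz-bound $2^{\mathrm{poly}(s)}$. We use the following known results.

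**Fact 2.1** ([DS], Propositions 2.1 and 2.4, Theorems 1.1 and 3.1)

**(a)** *Let $\Gamma_1$ be a finite class of Lipschitz functions on $\mathbb R$. Then $\Gamma_1\le\Gamma_2$ if and only if efficient $\Gamma_2$-circuits approximate each $\gamma\in\Gamma_1$ over $[-2^s,2^s]$ with error $2^{-s}$.*

**(b)** *$\{\sigma\}\equiv$ splines. Both simulations work gate by gate, so they also apply in the presence of gates $\delta_{B_i}$.*

**(c)** *Efficient $\{\sin\}$-circuits approximate polynomials of degree and coefficient length $\mathrm{poly}(s)$ over $[-2^s,2^s]$ with error $2^{-s}$. If they also approximate $e^{-x}$ over $[1,2^s]$ with this error, then splines $\le\{\sin\}$.*

**Fact 2.2** (Hesse *et al.*, 2002) *Iterated addition, iterated multiplication and division of binary numbers are in $TC^0$. Hence so are base conversion and the evaluation of splines.*

A *loop* at $q$ is a word leading from $q$ to $q$.

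**Proposition 2.1** *Let $K=K_q$ be a shape of the $b$-automatic set $A$.*

**(a)** *$K$ embeds into each of its non-empty relatively open subsets. In particular, $K$ has no isolated point.*

**(b)** *There is an integer $\lambda\ge1$ such that, for all large multiples $m$ of $\lambda$, every point of $K$ is within $O(b^{-m})$ of $0.w$ for some loop $w$ at $q$ of length $m$.*

**(c)** *For these $m$ there is an affine map $\psi_m$, with non-negative integer coefficients of size $O(b^m)$ and slope at least $b^m$, such that $\psi_m(0.w)\in A$ for all such loops. Consequently, for all real $t$,*
$$\delta_A(\psi_m(t))=O\big(b^m\,\mathrm{dist}(t,K)+1\big).\tag{1}$$

**Proof.** **(a)** Take a long prefix of a word defining the given point of $K$ and extend it to a loop $w$. Then $0.w+b^{-|w|}K\subseteq K$.

**(b)** Let $\lambda$ be the greatest common divisor of the loop lengths. All large multiples of $\lambda$ are loop lengths. Hence there is a multiple $\ell$ of $\lambda$ such that every path from $q$ inside the component, of length divisible by $\lambda$, can be closed with exactly $\ell$ more digits: return to $q$ by a shortest path and append a loop. Apply this to the first $m-\ell$ digits of the point.

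**(c)** Let $u$ lead from the initial state to $q$, and let $v$ lead from $q$ to acceptance. Set $\psi_m(t)=b^{m+|v|}([u]+t)+[v]$. Then $\psi_m(0.w)=[uwv]\in A$, and (1) follows from (b). □

If a shape does not embed, then it fails to fit at every position and every scale, by a uniform margin.

**Proposition 2.2** *Let $K$ be a shape that embeds into no shape of the $c$-automatic set $B$. Then there is $\varepsilon>0$ such that, for every affine $\varphi$ of slope $a\neq0$, some $t\in K$ satisfies $\delta_B(\varphi(t))\ge\varepsilon|a|$.*

**Proof.** Otherwise there are affine maps $\varphi_n$ of slopes $a_n\ne0$ with $\delta_B\circ\varphi_n\le|a_n|/n$ on $K$. For large $n$, the images of any $k$ fixed points of $K$ have distinct nearest elements in $B$. These are $k$ integers in an interval of length $3|a_n|$. Since $K$ is infinite, $|a_n|\to\infty$.

Choose $k_n$ with $c^{k_n-1}\le|a_n|<c^{k_n}$. Choose integers $h_n$ such that $\chi_n=c^{-k_n}\varphi_n-h_n$ satisfies $\chi_n(0)\in[0,1)$. Along a subsequence, $\chi_n$ converges to a non-constant affine map $\chi$.

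Fix $t\in K$, and let $w_n$ consist of the last $k_n$ digits of an element of $B$ nearest to $\varphi_n(t)$. Then $i_n+0.w_n\to\chi(t)$ for some bounded integers $i_n$, and $w_n$ labels a path through live states. A further subsequence gives $\chi(t)=i+0.w$, where $w$ labels an infinite path through live states. This path eventually stays in one component.

Thus $\chi(K)$ is covered by the countably many closed sets $c^{-k}(j+K_{q'})$, with $j,k$ integers and $q'$ a live state for $B$. By Baire's theorem, one of them contains a non-empty relatively open subset of $\chi(K)$. By Proposition 2.1 (a), $K$ embeds into $K_{q'}$. Then $K_{q'}$ is infinite and hence a shape, a contradiction. □

The *neighbors* of $z$ in a set are its largest element $\le z$ and its smallest element $\ge z$, if they exist.

**Proposition 2.3** *Let $B$ be $c$-automatic. Given a binary integer $z$ of length $O(m)$, $TC^0(B)$-circuits compute a list of elements of $B$ containing the neighbors of $z$ in $B\cap[0,c^m)$. In particular, they evaluate $\delta_B$ on binary inputs.*

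**Proof.** We may assume $0\le z<c^m$ and write $z$ with $m$ digits in base $c$. Consider a neighbor of $z$. Let $u$ be its prefix up to and including the first digit that differs from $z$, or all of it if there is no such digit. The neighbor is the largest or the smallest $m$-digit element of $B$ with prefix $u$.

There are $O(m)$ possible prefixes $u$. By minimality, the state reached on $u$ is determined by the tests $[uv]\in B$ for finitely many fixed words $v$. The remaining digits of the two extreme elements depend only on this state and on $|u|$, and are read from a table. If no element has prefix $u$, we output $\min B$. □

## 3 Comparing the gate functions

### 3.1 Restricting the input

Assume that the shape $K=K_q$ of the $b$-automatic set $A$ embeds into no shape of $B_1,\dots,B_r$. We add the set $B_0=\{0\}$, which has no shape.

**Lemma 3.1** *Let $\ell$ be a sufficiently large multiple of $\lambda$, let $\beta=b^\ell$, and let $D$ be the set of loops at $q$ of length $\ell$. Then $|D|\ge2$. For every $i$ and every non-constant affine $\varphi$ there is $w\in D$ such that $\delta_{B_i}$ is linear on*
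$$\varphi\big([\,0.w-1/\beta,\ 0.w+2/\beta\,]\big).$$

**Proof.** Choose $\varepsilon$ in Proposition 2.2 to work for all $i$. Since $K$ is compact and has no isolated point, there is $\eta\in(0,\varepsilon/2)$ such that $K\cap[t-\varepsilon/2,t+\varepsilon/2]$ has diameter at least $2\eta$ for every $t\in K$.

Given $i$ and $\varphi$, take $t$ from Proposition 2.2. The image of $(t-\varepsilon,t+\varepsilon)$ misses $B_i$, so $\delta_{B_i}\circ\varphi$ has at most one knot in that interval. Hence it is linear on $(t'-\eta,t'+\eta)$ for some $t'\in K$. Now apply Proposition 2.1 (b) to $t'$. The same proposition gives $|D|\ge2$. □

We fix such an $\ell$. The case $B_0$ shows that, for suitable $w\in D$, any given 1-spline is a single polynomial on the displayed interval. A *cell of level $k$* is an interval $[0.w,\,0.w+\beta^{-k}]$ with $w\in D^k$.

**Proposition 3.1** *Let $I$ be a cell, let $s,\Delta\ge2$, and let $p_1,\dots,p_s$ be real polynomials of degree at most $\Delta$. Let each of $\gamma_1,\dots,\gamma_s$ be a 1-spline or one of the $\delta_{B_i}$. Then there is a cell $J\subseteq I$, lying $O(\log(s\Delta))$ levels below $I$, such that each $\gamma_v$ is a single polynomial on $p_v(J)$.*

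**Proof.** Descend from $I$ by choosing words of $D$ independently and uniformly. Fix $\gamma=\gamma_v$ and $p=p_v$. We may assume that $p$ is not constant.

Set $R=2\beta\Delta$ and let $I'$ be the cell reached after $k$ steps. A complex zero of $p'$ is closer than $R|I'|$ to at most $2R+2$ cells of that level. So, except with probability $\Delta(2R+2)2^{-k}$, all zeros of $p'$ have distance at least $R|I'|$ from $I'$. In that case $|p''/p'|\le\Delta/(R|I'|)$ on $I'$, and therefore
$$|p'(x)/p'(y)-1|\le e^{1/(2\beta)}-1\le1/\beta\qquad(x,y\in I').$$

Let $[x_0,x_0+h]\subseteq I'$ be any cell, and set $\varphi(t)=p(x_0)+p'(x_0)ht$. For $t\in[0,1]$ we obtain
$$|p(x_0+ht)-\varphi(t)|\le|p'(x_0)|h/\beta .$$
Thus $p$ maps the subcell belonging to $w\in D$ into the interval of Lemma 3.1. Consequently, each further step reaches, with probability at least $1/\beta$, a cell on whose image $\gamma$ is a single polynomial. This property passes to subcells.

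After $2k$ steps the probability of failure is at most $\Delta(2R+2)2^{-k}+(1-1/\beta)^k$. This is less than $1/s$ for some $k=O(\log(s\Delta))$, and a union bound over $v$ finishes the proof. □

**Proof of Theorem 1.1 (b).** By Fact 2.1 (b) we may assume that the gates are the $\delta_{B_i}$ and 1-splines of degree at most $s$. Note that $s\ge2$ and $d\le s$.

Choose $m=\Omega(\log M)$ such that $\psi=\psi_{m\ell}$ maps $[0,1]$ into $[0,M]$, and feed $\psi(x)$ to the circuit. On every cell of level $m$, the target $\delta_A\circ\psi$ takes the value 0 at the left endpoint and also takes the value $1/2$.

Set
$$\Delta=5s^2,\qquad \varepsilon_0=0,\qquad\varepsilon_{j+1}=2^{3s}\varepsilon_j+2^{s-\Delta}.$$
Then $\varepsilon_j\le2^{3sj+s-\Delta}\le1/64$ for $j\le d$. We claim that there is a cell of level $O(j\log s)$ on which every vertex of depth at most $j$ is within $\varepsilon_j$ of a polynomial in $x$ of degree at most $\Delta$.

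This is clear for $j=0$. Assume it for some $j<d$. The input of a vertex $v$ of depth $j+1$ is within $2^{2s}\varepsilon_j\le1$ of a polynomial $p_v$ of degree at most $\Delta$. For the sink there is nothing more to show. For a gate $\gamma_v$, the Lipschitz-bound shows that its output is within $2^{3s}\varepsilon_j\le1$ of $g=\gamma_v\circ p_v$.

Proposition 3.1 gives a cell $J$ on which all these functions $g$ are polynomials of degree at most $s\Delta$. They satisfy $|g|\le2^{s+1}$ on $J$, so Markov's inequality yields
$$|g^{(k)}|\le2^{s+1}\big(2(s\Delta)^2/|J|\big)^k\quad\text{on }J.$$
Descend $O(\log s)$ more levels to a cell of length at most $|J|/(4(s\Delta)^2)$. There, each $g$ is within $2^{s-\Delta}$ of its Taylor polynomial of degree $\Delta$. This proves the claim.

We obtain a cell of level $k=O(d\log s)$ on which $\delta_A\circ\psi$ is within $1/8+1/64<1/4$ of a polynomial $p$ of degree at most $\Delta$. If $k<m$, this cell contains at least $2^{m-k}$ cells of level $m$, and $p-1/4$ changes sign inside each of them. Hence $m\le k+\log_2\Delta=O(d\log s)$. □

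**Remark 3.1** *For circuits of 1-splines and gates $\delta_{B_i}$, the bound $s\ge M^{\Omega(1/d^2)}$ holds with arbitrary real coefficients. Omit the Taylor step. The vertices of depth $j$ are then exactly polynomials of degree at most $s^j$, and each layer costs $O(d\log s)$ levels.*

### 3.2 Extracting digits

The simulation converts part of its real input to binary. Since this is a discontinuous operation, we first work in a more convenient model.

**Definition 3.1** *A comparator outputs 0 on inputs $\le0$, outputs 1 on inputs $\ge1$, and outputs an arbitrary bit otherwise. A comparator circuit has constant depth, size $\mathrm{poly}(s)$, coefficients of $\mathrm{poly}(s)$ bits and an input from $[-2^s,2^s]$. Its gates are comparators, $|x|$, $x^2$ and $\delta_{B_1},\dots,\delta_{B_r}$. It must be correct in every run, that is, for all choices of the arbitrary bits.*

Comparators are removed by combining copies with shifted transition zones. A related device appears in (Lu *et al.*, 2021).

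**Lemma 3.2** *If comparator circuits approximate $f$ with error $2^{-s}$, then efficient $\Gamma(B_1,\dots,B_r)$-circuits approximate $f$ with error $2\cdot2^{-s}$.*

**Proof.** Let the circuit have size $N$ and depth $d$. For $0\le i\le N$ set $Z_i=(\frac i{N+1},\frac{i+1}{N+1})$, and choose two linear splines with values in $[0,1]$:

- $\theta_i$ is 0 to the left and 1 to the right of the middle third of $Z_i$;
- $\tau_i$ is 1 on this middle third and 0 outside $Z_i$.

For each $\iota\in\{0,\dots,N\}^d$, make a copy of the circuit in which the comparators of depth $j$ are replaced by $\theta_{\iota_j}$. Let $y_\iota$ be its output. Apply $\tau_{\iota_j}$ to the input of each replaced comparator of depth $j$, let $T_\iota$ be the sum of all these values, and set $\omega_\iota=\max(0,1-T_\iota)$.

If $\omega_\iota>0$, then the copy performs a legal run, so $y_\iota$ is within $2^{-s}$ of $f$. Moreover, the at most $N$ comparator inputs at depth $j$ depend only on $\iota_1,\dots,\iota_{j-1}$. We can therefore choose $\iota_1,\iota_2,\dots$ in turn so that $Z_{\iota_j}$ contains none of them. This gives a copy with $\omega_\iota=1$.

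Hence $\sum\omega_\iota y_\iota/\sum\omega_\iota$ is within $2^{-s}$ of $f$. The denominator lies in $[1,W]$ with $W=(N+1)^d=\mathrm{poly}(s)$. Its reciprocal is approximated by $\mathrm{poly}(s)$ terms of $1/t=W^{-1}\sum_k(1-t/W)^k$. All values are bounded by $2^{\mathrm{poly}(s)}$ because the depth is constant, and Fact 2.1 (b) applies. □

Comparators are exact on integers, and an integer $n$ has $\delta_{B_i}(n)=0$ or $\delta_{B_i}(n)\ge1$ according as $n\in B_i$ or not. So comparator circuits perform $TC^0(B_1,\dots,B_r)$-computations on *binary numbers*, by which we mean dyadic rationals held bit by bit. They convert binary numbers to real values by weighted sums. They multiply by means of squares, and so can select a real value according to a bit.

They can also *select a minimum* of polynomially many real values, up to an error $2\eta$ with $\eta=2^{-\mathrm{poly}(s)}$. Compare each pair once with tolerance $\eta$ and take a value with the most wins. It beats every other value directly or through one intermediary (cf. Ajtai *et al.*, 2016).

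**Definition 3.2** *A non-empty bounded set $X\subseteq\mathbb R$ is locatable if there are a constant $\kappa$ and comparator circuits which, on input $x$, output a binary number $\hat x$ with*
$$|x-\hat x|\le\kappa\cdot\mathrm{dist}(x,X)+2^{-s}.$$

Single points are locatable, and so are non-empty subsets of locatable sets. Finite unions are handled by selecting the best answer. Affine images are handled by approximating the map and its inverse with $O(s)$ bits.

The next result is the core of the simulation. A gate $\delta_B$ reveals elements of $B$ near its input, but only as real values. We choose one such element at each scale, so that consecutive choices have only a bounded number of possible differences. These differences can then be identified in parallel.

**Proposition 3.2** *Every shape of every $B_i$ is locatable.*

**Proof.** Let $B=B_i$ be $c$-automatic. It suffices to compute, in size $\mathrm{poly}(m)$ and for real $y$ with $|y|\le c^m$, a binary integer $\hat y$ with
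$$|y-\hat y|=O(\delta_B(y)+1).\tag{2}$$
Indeed, let $\psi_k$ be the map of Proposition 2.1 for the given shape of $B$, with $k=O(s)$ large enough. By (1), applying (2) to $y=\psi_k(x)$ and rounding $\psi_k^{-1}(\hat y)$ locates the shape.

Set $\eta=c^{-m}/10$. Given a real $z$, one of $z\pm\delta_B(z)$ belongs to $B$. Apply a comparator to $\delta_B(z-\delta_B(z))/\eta$. Return $z-\delta_B(z)$ if it outputs 0, and $z+\delta_B(z)$ otherwise. The returned value is within $\eta$ of an element $n(z)\in B$ with
$$|n(z)-z|\le\delta_B(z)+\eta.\tag{3}$$

**Claim 1** *For $0\le j<m$ there is a set $R_j$ of $O(1)$ integers, independent of $y$, and a comparator circuit computing a real value $y_j$ with the following property. If $\delta_B(y)\le c^j$, then $y_j$ is within $1/10$ of an integer $n_j\in R_j+c^j\mathbb Z$ with $|n_j-y|=O(c^j)$.*

Suppose first that some shape of $B$ contains an interval. By (1) there is an integer $\alpha=O(c^m)$ with
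$$\delta_B=O(1)\quad\text{on }[\alpha-c^m,\alpha+c^m].\tag{4}$$
Take $n_j=c^j\big(n(\alpha+y/c^j)-\alpha\big)$ and $R_j=\{0\}$.

Now suppose that no shape of $B$ contains an interval. Apply Proposition 2.2 to the shape $[0,1]$ of $\mathbb N$. It gives $\varepsilon>0$ such that
$$\text{every closed interval of length }a\text{ contains a point with }\delta_B\ge\varepsilon a.\tag{5}$$
Hence one of the points $y+kc^j$, $0\le k\le3/\varepsilon$, has $\delta_B\ge2c^j$. Comparators select one of these points, $z$, with $\delta_B(z)>c^j$. Take $n_j=n(z)$. If $\delta_B(y)\le c^j$, then $|n_j-y|=O(c^j)$.

By (3), no element of $B$ lies strictly between $n_j$ and $z$. Also $|n_j-z|>c^j$. So $n_j$ is the smallest or the largest element of $B$ in its block $[hc^j,(h+1)c^j)$. In either case its last $j$ digits are determined by the state reached on the digits of $h$. Thus $R_j$ needs at most two elements per state, and Claim 1 is proved.

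Set $n_m=y_m=0$ and $R_m=\{0\}$. Assume $\delta_B(y)\le c^j$. For $j\le k<m$, the difference $n_k-n_{k+1}$ has size $O(c^k)$ and lies in $R_k-R_{k+1}+c^k\mathbb Z$. It is therefore one of $O(1)$ integers known in advance. Since $y_k-y_{k+1}$ is within $1/5$ of it, comparators identify it and supply its binary representation. One iterated addition then gives
$$n_j=\sum_{k=j}^{m-1}(n_k-n_{k+1})$$
in binary.

We do this for all $j\le m$ in parallel. For those $j$ with $\delta_B(y)>c^j$, the result is an arbitrary binary integer. We select a result closest to $y$, up to error 1. The least $j<m$ with $\delta_B(y)\le c^j$, or $j=m$ if there is none, shows that (2) holds. □

**Proof of Theorem 1.1 (a).** Assume $\Gamma(A)\le\Gamma(B_1,\dots,B_r)$. Then efficient circuits approximate $\delta_A$ over $[0,2^s]$, and (G) follows from part (b). Replace their sigmoids by splines and evaluate them on a binary integer with $\mathrm{poly}(s)$ bits of precision. By Fact 2.2 and Proposition 2.3, this is a $TC^0(B_1,\dots,B_r)$-computation. It distinguishes $\delta_A=0$ from $\delta_A\ge1$, which proves (T).

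Conversely, assume (G) and (T), and let $A$ be $b$-automatic with $Q$ states. Let $X$ be the union of $\{0\}$ and the sets $K_q$ for all live states $q$ of $A$. Each of these sets is finite or a shape. By (G) and Proposition 3.2, $X$ is locatable.

Let $|x|\le2^s$, let $a\in A$ be nearest to $x$, and set $\rho=|x-a|$. Fix $m=O(s)$ such that always $|x|,a<b^m$. Write $\mathrm{loc}(t)$ for the output of a circuit locating $X$ with additive error $b^{-m}$.

Consider the run of the automaton on the $m$ digits of $a$. Set $j_0=m$. For $k\ge1$, let $j_k$ be the number of unread digits just after the $k$th change of component, or 0 if there is no such change. Then $j_Q=0$. We compute binary numbers $x_0,\dots,x_Q$ with
$$|x-x_k|\le\kappa_k(b^{j_k}+\rho)\tag{6}$$
for constants $\kappa_k$, starting with $x_0=0$ and $\kappa_0=1$.

Given $x_k$, the candidates for $x_{k+1}$ are $x_k$ itself and the numbers
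$$b^j\big(h+\mathrm{loc}(x/b^j-h)\big),\qquad 0\le j\le m,\quad h\in\mathbb Z,\quad|h-x_k/b^j|\le2\kappa_k+2.$$
We select a candidate closest to $x$, up to error 1. To verify (6) for $k+1$, put $j=j_k$.

If $\rho\ge b^j$, then $|x-x_k|\le2\kappa_k\rho$, so $x_k$ is good enough. Otherwise, (6) shows that $h=\lfloor a/b^j\rfloor$ is among the integers tried. Let $e=j-j_{k+1}-1$. If $e>0$, then the next $e$ digits of $a$ keep the run in its current component, and this path extends to an infinite one in the same component. So $a/b^j-h$ is within $b^{-e}$ of $X$. For $e\le0$ the same holds because $0\in X$. Therefore
$$b^j\,\mathrm{dist}(x/b^j-h,X)\le\rho+b^{j_{k+1}+1},$$
and the corresponding candidate establishes (6).

After $Q$ rounds and one rounding we have a binary integer $\hat x$ with $|x-\hat x|\le\kappa(\rho+1)$ for a constant $\kappa$. Consider the integers
$$z=\hat x+i2^j,\qquad|i|\le4\kappa+1,\quad 1\le2^j\le2b^m.$$
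If $\rho<1$, one of them equals $a$. If $2^j\le\rho<2^{j+1}$, one of them satisfies $|z-x|\le2^{j-1}<\rho$, and so lies in the same gap of $A$ as $x$. In both cases $a$ is a neighbor of some $z$.

By Proposition 2.3 and (T), we can thus compute a list of elements $a'\in A$ that contains $a$. Selecting a minimum of the values $|x-a'|$ gives $\delta_A(x)$ with error $2^{-s}$. Lemma 3.2 and Fact 2.1 (a) complete the proof. □

## 4 From splines to the sine

We first identify the class $\Gamma(\mathbb N)$. The argument includes the relation splines $\le\{\sin\}$, which [DS] left open.

**Proposition 4.1** $\Gamma(\mathbb N)\equiv\{\sin\}$.

**Proof.** Let $s$ be large and set
$$F(x)=\sum_{j=0}^{s}\sin^2\Big(\frac{x}{2^{j+1}s}\Big).$$
On $[0,s]$ we have $F\le\sum_j4^{-j-1}\le1/3$. On $[2s,2^s]$ one of the arguments lies in $[1,2]$, so $F\ge2/3$.

For $t\in[0,s+1]$, let $H(t)$ be the probability that $s^7$ independent trials with success probability $t/(s+1)$ have at most $s^7/(2s+2)$ successes. Then $H$ is a polynomial. By Hoeffding's inequality, it is within $2^{-s^4}$ of 1 for $t\le1/3$ and within $2^{-s^4}$ of 0 for $t\ge2/3$.

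The Taylor polynomial $T$ of $e^{-x}$ of degree $s^2$ has error at most $2^{-2s}$ on $[0,2s]$ and is $O(2^{s^3})$ on $[0,2^s]$. Since $0\le H\le1$, and $e^{-x}\le e^{-s}$ for $x\ge s$, the product $H(F(x))T(x)$ is within $2^{-s}$ of $e^{-x}$ on $[1,2^s]$. Fact 2.1 (c) gives splines $\le\{\sin\}$.

Now let $t(y)=\mathrm{dist}(y,\mathbb Z)$. We have
$$\delta_{\mathbb N}(y)=\max(t(y),-y),\qquad t(y)=\frac14+\frac1\pi\arcsin\frac{|\sin\pi y|-|\cos\pi y|}{\sqrt2}.$$
The argument of the arcsine has absolute value at most $1/\sqrt2$, where its Taylor series converges geometrically. Hence $\Gamma(\mathbb N)\le\{\sin\}$.

Conversely, $\sin2\pi y=\cos(2\pi t(y-1/4))$. Here the cosine is needed only on $[0,\pi]$, and $t(y)=\delta_{\mathbb N}(y+n)$ for any integer $n\ge|y|$. Thus $\{\sin\}\le\Gamma(\mathbb N)$. □

A *Cantor-$n$ set* consists of all fractions in base $n$ whose digits lie in a fixed proper subset of $\{0,\dots,n-1\}$ with at least two elements.

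**Fact 4.1** (Feng *et al.*, 2014) *Let $E$ be a Cantor-$n$ set and $E'$ a Cantor-$n'$ set, with $\log n/\log n'$ irrational. Then $\dim_H(E\cap f(E'))<\min(\dim_HE,\dim_HE')$ for every $C^1$-diffeomorphism $f$ of $\mathbb R$. In particular, $E'$ does not embed into $E$.*

**Proof of Corollary 1.1.** **(a)** If $A$ has a shape, then it has two distinct loops of equal length at a live state. By Proposition 2.1 (c), $|A\cap[0,n]|\ge n^{\Omega(1)}$. Moreover, (G) fails for $r=0$.

If $A$ has no shape, then at each live state at most one digit stays in the component. An accepted word of length $m$ is determined by the positions and digits at which it changes component. So there are $m^{O(1)}$ such words, and $A\in TC^0$ by table look-up. Theorem 1.1 applies with $r=0$.

**(b)** By Proposition 4.1 and Theorem 1.1, $\{\sin\}\le\Gamma(B)$ if and only if some shape of $B$ contains an interval. In that case (4) gives positive upper density. Otherwise (5) gives an integer $h$ such that, whenever an interval is cut into $h$ equal parts, one part misses $B$. Then $|B\cap[0,h^k)|\le(h-1)^k$, and $B$ has density zero. The second assertion holds because every shape embeds into $[0,1]$.

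**(c)** Suppose both conclusions fail. Then $A$ has a shape, and it embeds into a shape $K_{q'}$ of $B$ that contains no interval. Two distinct loops of equal length $\ell\ge2$ show that the shape of $A$ contains a Cantor-$b^\ell$ set.

From every state in the component of $q'$ some word leaves the component, since otherwise $K_{q'}$ would contain an interval. A run never returns to a component it has left. Treating the states one after another, we therefore find a single word $z$, with $|z|\ge2$, that leaves the component from each of its states. So $K_{q'}$ lies in the Cantor-$c^{|z|}$ set that omits the digit $[z]$. This contradicts Fact 4.1.

**(d)** All sets $S_b$ are in $TC^0$, so we must decide when $C_b$ embeds into $C_c$. If $c=2$ or $b$ is a power of $c$, then $C_b\subseteq C_c$.

Conversely, let $c\ge3$ and assume an embedding exists. Let $U$ be the set of $a>0$ such that a translate of $aC_b$ lies in $C_c$. It is non-empty because $C_b$ is symmetric. It is closed in $(0,\infty)$ and closed under division by $b$ and by $c$. Let $g$ be the length of the gap between the two halves of $C_c$. If $a\in U$ and $a<g$, then the copy lies in one half, so $ca\in U$. It follows that
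$$V=\{\log_c(a/b)\bmod1:a\in U\}$$
is the image of the compact set $U\cap[g/c,g]$. Thus $V$ is a non-empty closed subset of the circle, invariant under subtraction of $\theta=\log_cb$.

For $a\in U$, the number $a/b$ is a difference of two points of $C_c$ in infinitely many ways. If two points first differ at digit $k$, their distance lies in
$$c^{-k}\Big[\frac{c-2}{c-1},\frac c{c-1}\Big].$$
An endpoint is attained by only finitely many such pairs, since it forces all later digits. Only finitely many $k$ are possible for a given distance. Hence $a/b$ lies in the interior of one of these intervals, and $V$ lies in an open arc of length $\log_c\frac c{c-2}$.

For $c\ge4$ this length is at most $1/2$. Such an arc contains no orbit of a non-trivial rotation, so $\theta$ is an integer. For $c=3$ the closed set $V$ misses a point, so $\theta$ is rational. Since 3 is prime, $b$ is a power of 3. □

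**Remark 4.1** *The same tools describe all Lipschitz gates below the sine. A Lipschitz function $\gamma$ on $\mathbb R$ satisfies $\{\gamma\}\le\{\sin\}$ if and only if $TC^0$-circuits evaluate it with error $2^{-s}$ on binary numbers in $[-2^s,2^s]$. Necessity follows as for (T). For sufficiency, $[0,1]$ is locatable with the gate $\delta_{\mathbb N}$. So, after scaling, the input can be converted to binary, and Lemma 3.2 applies.*

## 5 Conclusions and Open Problems

For an automatic set $A$, the power that the gate $\delta_A$ adds to the sigmoid is determined by the Boolean complexity of $A$ and by the affine geometry of its shapes. Sets without shapes add nothing, and a shape containing an interval gives the sine. In between, a gate extracts digits in constant depth on affine copies of its shapes. On any shape that does not embed into them, the bound $M^{\Omega(1/d)}$ for ordinary splines persists.

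We leave three questions open.

- Let $b,c$ be large and multiplicatively independent. If an arbitrary gate function is simulated by both $\Gamma(S_b)$ and $\Gamma(S_c)$, is it simulated by splines? Corollary 1.1 (c) shows this for the gates $\delta_A$ with $A$ automatic.
- Is condition (G) decidable from the automata?
- Can the exponent $1/d^2$ in Remark 3.1 be improved to $1/d$?

## References

AJTAI, M., FELDMAN, V., HASSIDIM, A., and NELSON, J. (2016), Sorting and selection with imprecise comparisons, *ACM Transactions on Algorithms*, 12.

BARRINGTON, D. A. M., COMPTON, K., STRAUBING, H., and THÉRIEN, D. (1992), Regular languages in $NC^1$, *Journal of Computer and System Sciences*, 44, pp. 478-499.

COBHAM, A. (1969), On the base-dependence of sets of numbers recognizable by finite automata, *Mathematical Systems Theory*, 3, pp. 186-192.

[DS] DASGUPTA, B., and SCHNITGER, G., Efficient approximation with neural networks: a comparison of gate functions. Preliminary version (1993) *in* "Advances in Neural Information Processing Systems 5", pp. 615-622.

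DYM, N., SOBER, B., and DAUBECHIES, I. (2020), Expression of fractals through neural network functions, *IEEE Journal on Selected Areas in Information Theory*, 1, pp. 57-66.

FENG, D.-J., HUANG, W., and RAO, H. (2014), Affine embeddings and intersections of Cantor sets, *Journal de Mathématiques Pures et Appliquées*, 102, pp. 1062-1079.

FURST, M., SAXE, J. B., and SIPSER, M. (1984), Parity, circuits, and the polynomial-time hierarchy, *Mathematical Systems Theory*, 17, pp. 13-27.

HESSE, W., ALLENDER, E., and BARRINGTON, D. A. M. (2002), Uniform constant-depth threshold circuits for division and iterated multiplication, *Journal of Computer and System Sciences*, 65, pp. 695-716.

LU, J., SHEN, Z., YANG, H., and ZHANG, S. (2021), Deep network approximation for smooth functions, *SIAM Journal on Mathematical Analysis*, 53, pp. 5465-5506.

MALACH, E., and SHALEV-SHWARTZ, S. (2019), Is deeper better only when shallow is good?, *in* "Advances in Neural Information Processing Systems 32".

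SHEN, Z., YANG, H., and ZHANG, S. (2022), Deep network approximation: achieving arbitrary accuracy with fixed number of neurons, *Journal of Machine Learning Research*, 23.

TANG, M., and TOWNSEND, A. (2026), Rational neural networks have expressivity advantages, arXiv:2602.12390.

TELGARSKY, M. (2017), Neural networks and rational functions, *in* "Proc. of the 34th International Conference on Machine Learning".

YAROTSKY, D. (2021), Elementary superexpressive activations, *in* "Proc. of the 38th International Conference on Machine Learning".

YAROTSKY, D., and ZHEVNERCHUK, A. (2020), The phase diagram of approximation rates for deep neural networks, *in* "Advances in Neural Information Processing Systems 33".

ZHANG, S., LU, J., and ZHAO, H. (2024), Deep network approximation: beyond ReLU to diverse activation functions, *Journal of Machine Learning Research*, 25.
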